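# INDIVIDUAL Q-LEARNING AND COALITIONS IN NORMAL FORM GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual Q-learners observe only their own rewards, and at low temperatures the differential equation describing their mean behavior has an attractor near every strict Nash equilibrium. We show that the algorithm itself is far more selective. Under a single slowly decreasing schedule of learning rates and temperatures, the possible limits of play in a generic $N$-player game are exactly the pure equilibria that no randomly drawn coalition can block. Strategies converge almost surely to the optimum in games of common interest, and to the core in finite cooperative games in which successive objections can always lead there. The effect comes from dividing each update by the probability of the action played, and is absent from a full-information algorithm with the same differential equation. We then give the players different learning rates, and prove that the more cautious player almost surely obtains her Stackelberg outcome in a class of games containing the battle of the sexes.

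**Key words.** reinforcement learning, normal form games, equilibrium selection, strong equilibrium, core, player-dependent learning rates

**AMS subject classifications.** 91A26, 93E35, 91A12, 60F10

## 1. Introduction

We will ask which equilibria of a game can be learned by agents who do nothing more than estimate the values of their own actions. The agents use individual Q-learning, which was proposed by Fudenberg and Levine (1998) and analyzed by Leslie and Collins (2005). Each player chooses an action by a smooth best response to her estimates. She then moves the estimate for that action toward the reward received, by a step inversely proportional to the probability of having chosen it.

For two players, Leslie and Collins showed that the mean dynamics of this algorithm correspond to those of stochastic fictitious play, and deduced convergence in zero-sum and partnership games. Related algorithms have since been shown to converge in potential games (Coucheney, Gaujal, and Mertikopoulos (2015)) and zero-sum Markov games (Sayin et al. (2021)). All of this work uses the ODE method of stochastic approximation (Benaïm (1999)). That method cannot rule out any strict equilibrium, however inefficient, because at low temperatures each one gives rise to an attractor.

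We show that, with slowly decreasing learning rates, individual Q-learners behave as if they could form coalitions. In a generic game they converge to a profile with positive probability if and only if it is pure and no lottery over joint deviations benefits every deviator (Theorem 4.4). The reason lies in the division by the probability. With learning rate $\lambda$ and temperature $\tau$, one good reward raises the probability of a rare action by an amount of order $\lambda/\tau$, however rare the action was. A joint deviation that rewards its participants therefore makes its own repetition more likely. It displaces an equilibrium within $\exp(O(\tau/\lambda))$ rounds, whereas an equilibrium that withstands all such lotteries lasts for $\exp(c/\lambda)$ rounds.

The best known theory of selection by noise is that of Kandori, Mailath, and Rob (1993) and Young (1993), which favors risk dominance in $2\times2$ coordination games. Williams (2022) studies the corresponding question for stochastic fictitious play. We borrow the general idea of comparing escape times (Freidlin and Wentzell (1998)), and the use of logarithmic schedules to obtain almost sure statements (Hajek (1988)). That lucky realized payoffs can favor efficiency was observed, in a model of random matching, by Robson and Vega-Redondo (1996).

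The closest earlier results concern rules built on aspirations or moods. Such rules can reach efficient outcomes (Karandikar et al. (1998), Chasparis, Arapostathis, and Shamma (2013), Marden, Young, and Pao (2014)), welfare-maximizing equilibria (Pradelski and Young (2012)), and the core of an assignment game (Nax and Pradelski (2015)). Selection has also been studied for learning automata (Chasparis (2017)) and in stochastic games (Zhang et al. (2024), Martucci et al. (2026)), while Newton (2012) builds coalitional moves into the dynamics. Our players have no aspirations, moods, or joint moves. We know of no earlier result that identifies the limits of independent learners with a coalitional solution concept in all generic games.

A further question is whether learning slowly confers leadership. Slow adaptation can be an advantage in coevolution (Bergstrom and Lachmann (2003)), and a gradient learner can lead if she takes account of her opponent's response (Fiez, Chasnov, and Ratliff (2019)). Leslie and Collins (2005, section 5.3) considered the question for value-based learners. Setting stochastic effects aside, they argued that the cautious player will usually lose the battle of the sexes. We prove that, when rates decrease slowly enough for those effects to act, she wins it with probability 1 (Theorem 6.3).

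Section 2 introduces the solution concept, and section 3 gives the algorithm and two basic estimates. The possible limits of play are determined in section 4. Section 5 proves almost sure convergence in games of common interest and in cooperative games, and section 6 treats player-dependent learning rates.

## 2. Coalitions in games

There are $N$ players. Player $i$ has a finite set $A^i$ of at least two actions and a reward function $r^i$ on $A=A^1\times\cdots\times A^N$. When the profile $a$ is played she receives exactly $r^i(a)$. For a joint mixed strategy $\pi$ we write $\pi(a)=\prod_i\pi^i(a^i)$, and we identify a profile with the corresponding pure strategy. The game has *no ties* if $r^i(a)\ne r^i(a')$ whenever $a^i\ne a'^i$.

Fix a profile $\tilde a$, and let $S(a)=\{i:a^i\ne\tilde a^i\}$. A *deviation* is a pair $(i,b)$ with $b\in A^i\setminus\{\tilde a^i\}$. A *lottery* is a probability distribution $\mu$ on $A\setminus\{\tilde a\}$, and it *uses* the deviation $(i,b)$ if it gives positive probability to $\{a^i=b\}$. Put

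$$g_\mu(i,b)=\sum_{a:\,a^i=b}\mu(a)\{r^i(a)-r^i(\tilde a)\}.$$

We call $\tilde a$ *blocked* if some lottery has $g_\mu(i,b)>0$ for every deviation it uses. In that case each player who is asked to deviate, and who knows only her own part in the outcome, expects more than she receives at $\tilde a$. We call $\tilde a$ *lottery-proof* if every lottery has $g_\mu(i,b)<0$ for some deviation.

Taking $\mu$ to be a point mass shows that a lottery-proof profile is a strict Nash equilibrium, and a strong equilibrium (Aumann (1959)) with respect to pure deviations. Blocking by randomly drawn coalitions is familiar from the theory of the inner core (Myerson (1991)).

As examples, consider the stag hunt and the battle of the sexes,

$$\begin{pmatrix}(5,5)&(0,4)\\(4,0)&(3,3)\end{pmatrix},\qquad\begin{pmatrix}(10,1)&(0,0)\\(0,0)&(1,10)\end{pmatrix}.\tag{2.1}$$

In the first game the efficient equilibrium is lottery-proof and the risk-dominant one is blocked. In the second both pure equilibria are lottery-proof.

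Randomizing over coalitions makes a difference. Let three players have two actions each, and let all receive 1 at $\tilde a$. If exactly players $i$ and $i+1$ (modulo 3) deviate, they receive 3 and 0, respectively. In every other case a deviator receives 0. Each joint deviation harms one of its participants, yet the uniform lottery over the three pairs blocks $\tilde a$.

**LEMMA 2.1.** (i) *If $\tilde a$ is lottery-proof, there are weights $w^i(b)\in(0,1]$, one for each deviation, and a number $\gamma>0$ such that*

$$\sum_{i\in S(a)}w^i(a^i)\{r^i(a)-r^i(\tilde a)\}\le-\gamma\quad\text{for all }a\ne\tilde a.\tag{2.2}$$

(ii) *Outside a closed set of reward functions of Lebesgue measure zero, the game has no ties and every profile is either blocked or lottery-proof.*

*Proof.* By compactness, $\tilde a$ is lottery-proof exactly when $\max_\mu\min_{(i,b)}g_\mu(i,b)<0$. The minimax theorem then gives a probability vector $w$ satisfying (2.2). A small perturbation makes its entries positive, at the expense of reducing $\gamma$.

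For (ii), the games in which $\tilde a$ is blocked form an open set, as do those in which it is lottery-proof. If $\tilde a$ is not lottery-proof, then subtracting any $t>0$ from all the numbers $r^i(\tilde a)$ makes it blocked. The remaining closed set therefore meets each line in this direction at most once, and is null by Fubini's theorem. Ties occur on finitely many hyperplanes. □

We call a game *generic* if it has the two properties in (ii).

## 3. Individual Q-learning with slowly decreasing rates

We group the rounds $n=1,2,\dots$ into epochs, epoch $k$ consisting of the rounds $2^k\le n<2^{k+1}$. The algorithm is given in Table 1.

> **TABLE 1.** *Individual Q-learning with slowly decreasing rates.*
>
> In round $n$ of epoch $k$, each player $i$ independently draws $a_n^i$ from
> $$\pi_n^i(b)=\frac{e^{Q_n^i(b)/\tau_k}}{\sum_{b'\in A^i}e^{Q_n^i(b')/\tau_k}}.\tag{3.1}$$
> She leaves her other values unchanged and sets
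> $$Q_{n+1}^i(a_n^i)=Q_n^i(a_n^i)+\min\Big\{1,\frac{\lambda_k}{\pi_n^i(a_n^i)}\Big\}\{r^i(a_n)-Q_n^i(a_n^i)\}.\tag{3.2}$$
> The sequences $\lambda_k\in(0,1]$ and $\tau_k>0$ are nonincreasing, with $\tau_k\le2\tau_{k+1}$ and
> $$\tau_k\to0,\qquad\tau_k\log k\to\infty,\qquad k\lambda_k\to0,\qquad k\lambda_k/\tau_k\to\infty.\tag{3.3}$$

One schedule that serves for all games is

$$\tau_k=\{\log(k+3)\}^{-1/2},\qquad\lambda_k=\sqrt{\tau_k}/(k+1).\tag{3.4}$$

The minimum in (3.2), which is also used by Sayin et al. (2021), keeps the values bounded. We will see that it acts in only finitely many epochs. After these the update is exactly that of Leslie and Collins (2005), although they take a fixed temperature and square-summable rates.

The initial values are arbitrary. Multiplying the temperatures by a constant preserves our conditions, so in proofs we may rescale and assume that all rewards and values lie in $[0,1]$.

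Most of our estimates concern the Markov chain obtained by holding $\lambda$ and $\tau$ constant, and we call $Q=(Q^1,\dots,Q^N)$ its *state*. For this chain we always assume that $\tau$ is sufficiently small and that $\lambda\le e^{-2/\tau}$. By (3.3), this covers all but finitely many epochs. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the game and on fixed tolerances such as $\eta$ below, but not on $\lambda$, $\tau$, or the state. Terms $o(1)$ tend to zero with $\tau$, uniformly in $\lambda$ and the state.

Put $h=\lambda/\tau$. Since $\pi^i(b)\ge e^{-1/\tau}/|A^i|$, we have $h/\pi^i(b)=o(1)$, and in particular the minimum in (3.2) is inactive. For any constant $q$, let $y(b)=e^{(Q^i(b)-q)/\tau}$ and $Z=\sum_by(b)$. If player $i$ plays $b$ and receives $r$, then $y(b)$ is multiplied by $\exp(h\{r-Q^i(b)\}/\pi^i(b))=1+o(1)$. Writing $\Delta$ for the change in one round, and using $y(b)/\pi^i(b)=Z$, we obtain

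$$\Delta y(b)=(1+o(1))\,hZ\,\{r-Q^i(b)\}.\tag{3.5}$$

The probability of $b$ has canceled. Over short periods the algorithm thus resembles reinforcement relative to an aspiration level (Börgers and Sarin (2000)).

Let $G$ and $H$ be sets of states, possibly depending on $\tau$. We say that $H$ is *accessible* from $G$ if, for some $C$, the chain started anywhere in $G$ visits $H$ within $C/(\lambda\tau)$ rounds with probability at least $e^{-C\tau/\lambda}$. By the strong Markov property this relation is transitive.

**LEMMA 3.1.** *Suppose that $H$ is accessible from $G$. Then almost surely, for all large $k$, the algorithm of Table 1 visits $H$ or the complement of $G$ during the first half of epoch $k$.*

*Proof.* By (3.3), $\tau_k/\lambda_k=o(k)$ and $1/(\lambda_k\tau_k)=O(k^3)$. The first half of the epoch therefore contains $c2^k/k^3$ disjoint blocks, each of which, if begun in $G$, visits $H$ with conditional probability at least $e^{-o(k)}$. The probability of remaining in $G\setminus H$ throughout is at most $(1-e^{-o(k)})^{c2^k/k^3}$. This is summable, and the Borel–Cantelli lemma applies. □

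We will usually prove accessibility by prescribing a sequence of profiles. The sequence determines the successive states, and we call minus the logarithm of its probability its *cost*.

Fix $\eta>0$. Given a state and a profile $a$, player $i$ is *surprised* if $|r^i(a)-Q^i(a^i)|>\eta$, and *confident* if $Q^i(a^i)\ge Q^i(b)+\eta$ for all $b\ne a^i$. A *run* of $a$ is a sequence of consecutive plays of $a$. It is *admissible* if, at the start of each of its rounds, every player is surprised or confident.

Each round of a run multiplies $r^i(a)-Q^i(a^i)$ by a factor in $[0,1-\lambda]$, so nobody is surprised after $C/\lambda$ rounds. A *full run* has length $\ell=\lceil1/(\lambda\tau)\rceil$, and ends with $|r^i(a)-Q^i(a^i)|\le e^{-1/\tau}$ for all $i$.

**LEMMA 3.2.** *An admissible run of length at most $\ell$ costs at most $C\tau/\lambda$.*

*Proof.* Fix a player $i$ and write $p=\pi^i(a^i)$, so that she contributes $\log(1/p)$ in each round. When she is confident this is at most $|A^i|e^{-\eta/\tau}$, and $\ell$ such terms sum to at most $\tau/\lambda$.

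For the other rounds put $v=\log(p/(1-p))$. This quantity is monotone along the run, and $|\Delta v|=h|r^i(a)-Q^i(a^i)|/p\le1$. When she is surprised, $|\Delta v|\ge h\eta/p$, and hence

$$\log(1/p)\le\frac{|\Delta v|}{h\eta}\,p\log(1/p)\le\frac{|\Delta v|}{h\eta}\,F(v),\qquad F(v)=(1+|v|)e^{-|v|}.$$

Along a monotone sequence with steps of size at most 1,

$$\sum|\Delta v|F(v)\le\int_{\mathbb R}\sup_{|v-t|\le1}F(v)\,dt=6.$$

These rounds therefore contribute at most $6/(h\eta)$. □

## 4. Limits of play

In this section we determine the points to which strategies can converge. Lottery-proof profiles are treated in section 4.1 and the other strategies in section 4.2. Section 4.3 shows that the result is lost if the updates are not divided by the probabilities.

### 4.1. Lottery-proof profiles

Let $\tilde a$ be lottery-proof, and take $w$ and $\gamma$ from Lemma 2.1. Put $\kappa=\gamma/(8N)$ and

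$$y^i(b)=e^{(Q^i(b)-r^i(\tilde a))/\tau},\qquad z^i=\log y^i(\tilde a^i),\qquad U=\sum_i\sum_{b\ne\tilde a^i}w^i(b)y^i(b)+\kappa\sum_i|z^i|.$$

When $U$ is small, $Z^i=\sum_by^i(b)=1+O(U)$, and so

$$c\sum_i\sum_{b\ne\tilde a^i}w^i(b)y^i(b)\le1-\pi(\tilde a)\le CU.\tag{4.1}$$

**LEMMA 4.1.** *There is $\delta\in(0,1)$ with the following property. Let the parameters be constant, and let $T$ be the first time at which $U>\delta$. Then, for all $n\ge0$ and $u>0$,*

$$\mathbb P(T\ge n,\ U_n>u)\le e^{-u/\lambda}\big\{(1-c\tau)^ne^{U_0/\lambda}+e^{3\tau/\lambda}\big\}.\tag{4.2}$$

*Proof.* Consider a state with $U\le\delta$. For small $\delta$ we have $Z^i\ge1/2$ and $\pi^i(\tilde a^i)\ge1/2$, and $y^i(b)\le1$ for every deviation. By (3.5), $|\Delta U|\le Ch\le\tau$.

If $\tilde a$ is played, the first sum in $U$ is unchanged, and $\Delta U\le-\lambda\kappa\sum_i|z^i|$.

Suppose instead that $a\ne\tilde a$ is played. For $i\notin S(a)$ we have $|\Delta z^i|\le2h$. For $i\in S(a)$, (3.5) gives

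$$\Delta y^i(a^i)=h\{r^i(a)-r^i(\tilde a)-\tau\log y^i(a^i)+O(\delta)+o(1)\}.$$

We now use (2.2), together with $2N\kappa=\gamma/4$ and $w^i(b)\le1$. If $\delta$ is small enough, these give

$$\frac{\Delta U}{\lambda}\le-\frac{\gamma}{2\tau}-\sum_{i\in S(a)}\log y^i(a^i).$$

Since $\pi(a)\le2^N\prod_{i\in S(a)}y^i(a^i)$, it follows that $\pi(a)e^{\Delta U/\lambda}\le2^Ne^{-\gamma/(2\tau)}$. Summing over all profiles and using (4.1),

$$\mathbb E\,e^{\Delta U/\lambda}\le\pi(\tilde a)e^{-\kappa\sum_i|z^i|}+Ce^{-\gamma/(2\tau)}\le e^{-cU}+Ce^{-\gamma/(2\tau)}.$$

If $U\ge\tau$, this is at most $1-c\tau$ for a smaller $c$. If $U<\tau$, the next value of $U$ is at most $2\tau$. Hence $m_n=\mathbb E[e^{U_n/\lambda};T\ge n]$ satisfies

$$m_{n+1}\le(1-c\tau)m_n+e^{2\tau/\lambda}.$$

We iterate this, note that $e^{2\tau/\lambda}/(c\tau)\le e^{3\tau/\lambda}$, and apply Markov's inequality. □

**LEMMA 4.2.** *Let $k$ be sufficiently large. Suppose that the algorithm of Table 1 has $U\le\delta/2$ at a stopping time in the first half of epoch $k$. Then $\pi_n\to\tilde a$ with conditional probability at least $1-2^{1-k}$.*

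*Proof.* Put $u_l=\sqrt{l\lambda_l}$, which tends to zero. Suppose that $U$ has a value $U_0\le\delta/2$ in the first half of a late epoch $l$. Call the epoch good if $U$ stays at most $U_0+u_l$ for the rest of it, and is at most $u_l$ after its last round.

At least $2^{l-1}$ rounds remain, and $(1-c\tau_l)^{2^{l-1}}e^{1/\lambda_l}\le1$ for large $l$. By (4.2), the epoch fails to be good with probability at most

$$(2^{l+1}+2)\,e^{(3\tau_l-u_l)/\lambda_l}.$$

Since $u_l/\lambda_l=l/u_l$ and $\tau_l/\lambda_l=o(l)$, this is at most $2^{-l}$ for large $l$.

The change of temperature after a good epoch does not increase $y^i(b)$ for any deviation, and at most doubles each $|z^i|$. The next epoch thus begins with $U\le2u_l\le\delta/2$. With probability at least $1-2^{1-k}$ all epochs from $k$ onward are good. Then $U\le2u_{l-1}+u_l$ throughout each epoch $l>k$, and $\pi_n\to\tilde a$ by (4.1). □

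### 4.2. Blocked profiles and mixed strategies

We next show that a blocking lottery is carried out by chance often enough to prevent convergence.

**LEMMA 4.3.** *If $\tilde a$ is blocked, there is $\varepsilon>0$ such that the complement of*

$$G=\{Q:\pi^i(\tilde a^i)\ge1-\varepsilon\text{ for all }i\}$$

*is accessible from $G$.*

*Proof.* Approximate a blocking lottery by a rational one with the same support, and multiply by a large common denominator. This gives a list of profiles $a_{(1)},\dots,a_{(m)}$, all different from $\tilde a$, such that

$$\sum_{j:\,a_{(j)}^i=b}\{r^i(a_{(j)})-r^i(\tilde a)\}\ge2\tag{4.3}$$

for each deviation $(i,b)$ occurring in the list. Take $\eta=1/(5mN^2)$ and $\varepsilon=\eta^2$.

First let the chain run freely for $n_0=\lceil\lambda^{-1}\log(1/\varepsilon)\rceil$ rounds, and put $d=\sum_i|Q^i(\tilde a^i)-r^i(\tilde a)|$. In $G$, the opponents of any player deviate with probability at most $N\varepsilon$, independently of her own action. Hence

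$$\mathbb E[d_{n+1}\mid Q_n]\le(1-\lambda)d_n+\lambda N^2\varepsilon\quad\text{for }Q_n\in G.$$

The expectation of $d_{n_0}$ on the event that $G$ has not been left is therefore at most $2N^2\varepsilon$. Since $2N^2\varepsilon/\eta<1/2$, with probability at least $1/2$ the chain either leaves $G$ or reaches a state with $d\le\eta$.

From such a state, prescribe $\lceil1/h\rceil$ passes through the list, stopping as soon as $G$ is left. In $G$ the value $Q^i(\tilde a^i)$ moves by at most $2\lambda$ per round, and so by $O(\tau)$ in all. Thus $Q^i(b)\le Q^i(\tilde a^i)\le r^i(\tilde a)+2\eta$ until we stop.

For a deviation $(i,b)$ in the list, consider $x=\pi^i(b)/\pi^i(\tilde a^i)$, which is at most $2\varepsilon$ in $G$. If player $i$ plays $b$ and receives $r$, then by (3.5)

$$\Delta x=(1+o(1))\,h\,\frac{r-Q^i(b)}{\pi^i(\tilde a^i)}\ge h\{r-r^i(\tilde a)-5\eta\}.$$

If she plays $\tilde a^i$, then $x$ is multiplied by at least $e^{-2h}$, so $\Delta x\ge-5\eta h$. Otherwise $x$ is unchanged. By (4.3), each pass raises $x$ by at least $h(2-5m\eta)\ge h$. The prescribed sequence must therefore leave $G$.

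It remains to bound the cost. In the first pass every prescribed action has probability at least $e^{-2/\tau}$. For $1\le t<1/h$, pass $t+1$ begins with $x\ge th$ for every deviation in the list, and probabilities change by a factor $1+o(1)$ within a pass. Every action prescribed in that pass thus has probability at least $th/4$. The cost is at most

$$mN\Big\{\frac2\tau+\sum_{1\le t<1/h}\log\frac4{th}\Big\}\le mN\Big\{\frac2\tau+\frac1h\int_0^1\log\frac4s\,ds\Big\}\le\frac{C\tau}\lambda.\qquad\square$$

We can now prove our main result.

**THEOREM 4.4.** *Let the players of any finite game use the algorithm of Table 1, with any initial values.*

(i) *If $\tilde a$ is lottery-proof, then $\pi_n\to\tilde a$ with positive probability.*

(ii) *If $\tilde a$ is blocked, then $\pi_n\to\tilde a$ with probability 0.*

(iii) *If the game has no ties, then $\pi_n$ converges to a joint strategy that is not pure with probability 0.*

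*Hence in a generic game the possible limits of play are exactly the lottery-proof profiles.*

*Proof.* (i) At the start of a late epoch, prescribe a full run of $(b,\tilde a^{-i})$ for each deviation $(i,b)$, followed by a full run of $\tilde a$. This sequence has positive probability and fits into the first half of the epoch. It ends with

$$|Q^i(b)-r^i(b,\tilde a^{-i})|\le e^{-1/\tau}\quad\text{for all }i\text{ and all }b\in A^i.\tag{4.4}$$

Since $\tilde a$ is a strict equilibrium, we then have $U=o(1)$, and Lemma 4.2 applies.

(ii) If $\pi_n\to\tilde a$, the state eventually remains in the set $G$ of Lemma 4.3. By Lemma 3.1 this has probability 0.

(iii) If $\pi_n$ has a limit that is not pure, the state eventually remains in a set

$$G=\{Q:\pi(a)\ge1/M,\ \pi(a')\ge1/M\},$$

where $M$ is an integer and the profiles $a,a'$ differ in the action of exactly one player $i$. There are countably many such sets, so by Lemma 3.1 it suffices to show that the complement of each is accessible from it.

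Put $4\eta=|r^i(a)-r^i(a')|>0$. In $G$ we have $|Q^i(a^i)-Q^i(a'^i)|\le\tau\log M$. One of the two profiles, say $a$, therefore has $|r^i(a)-Q^i(a^i)|\ge2\eta-\tau\log M$. Prescribe $a$ until $G$ is left. Meanwhile $Q^i(a'^i)$ is fixed, so $Q^i(a^i)$ is confined to an interval of length $2\tau\log M$, in which it moves monotonically by at least $\lambda\eta$ per round. Thus $G$ is left within $C\tau/\lambda$ rounds, each costing at most $\log M$. □

In particular, strategies almost surely fail to converge in a generic game that has no lottery-proof profile. This is so even in the prisoner's dilemma, where mutual defection is blocked. The theorem says that departures from mutual defection recur forever, although they may be very rare.

### 4.3. The role of the division

Two natural algorithms differ only slightly from (3.2). In the first, the value of the action played is updated with step $\lambda_k$, without any division. In the second, players have full information and update *every* value by

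$$Q_{n+1}^i(b)=Q_n^i(b)+\lambda_k\{r^i(b,a_n^{-i})-Q_n^i(b)\}.$$

The second is a form of stochastic fictitious play, and has the same mean dynamics as individual Q-learning.

**PROPOSITION 4.5.** *Under either of these algorithms, with parameters as in Table 1, every strict Nash equilibrium $\tilde a$ is the limit of $\pi_n$ with positive probability.*

*Proof.* Let $3\eta$ be the smallest loss from a unilateral deviation, and consider the errors $d=|Q^i(b)-r^i(b,\tilde a^{-i})|$. The sequence leading to (4.4) makes all of them less than $\eta/4$ in any late epoch $k$, with positive probability. From then on, stop the process if some error exceeds $\eta$. Until it stops, the opponents of a player deviate with probability at most $p=Ce^{-\eta/\tau_k}$.

Consider an excursion of one error above $\eta/4$ that begins in epoch $l\ge k$. It starts below $\eta/2$. An update with current rate $\lambda\le\lambda_l$ lowers $d$ by at least $\lambda\eta/4$ if no opponent deviates, and raises it by at most $\lambda$ otherwise. For small $p$,

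$$(1-p)e^{-s\eta/4}+pe^s\le1\quad\text{for all }s\in[0,1].$$

Hence $e^{d/\lambda_l}$ is a supermartingale during the excursion, which exceeds $\eta$ with probability at most $e^{-\eta/(2\lambda_l)}$. The process thus stops with probability at most $C\sum_{l\ge k}2^le^{-\eta/(2\lambda_l)}$, and this is less than 1 for large $k$. If it never stops, then $\pi_n\to\tilde a$ because $\tau_l\to0$. □

## 5. Almost sure convergence

We now give classes of games in which convergence occurs with probability 1. For a profile $a$, let

$$D(a)=\{Q:Q^i(b)\le r^i(a)-2\eta\text{ for all }i\text{ and all }b\ne a^i\}.$$

A run of $a$ begun in $D(a)$ remains there. It is also admissible, since in $D(a)$ a player who is not surprised is confident.

We say that the learners *select* a set $E$ of profiles if, for all initial values, both of the following hold:

(a) Under the algorithm of Table 1, $\pi_n$ converges almost surely to an element of $E$.

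(b) For constant parameters, with $\tau$ sufficiently small and $\lambda\le e^{-2/\tau}$, we have $\mathbb P(a_n\in E)\ge1-C\tau$ for all $n\ge e^{C\tau/\lambda}$.

**LEMMA 5.1.** *Let $E$ be a set of lottery-proof profiles. If, for some $\eta>0$, the set $\bigcup_{\tilde a\in E}D(\tilde a)$ is accessible from the set of all states, then the learners select $E$.*

*Proof.* Each $\tilde a\in E$ has its own $U$ and $\delta$. Let $H$ be the set of states at which $U\le\delta/2$ for some $\tilde a\in E$. A full run of $\tilde a$ from $D(\tilde a)$ ends with $U=o(1)$. By Lemma 3.2, $H$ is therefore accessible from the set of all states.

By Lemma 3.1, the probability of visiting $H$ in the first half of epoch $k$ tends to 1. Together with Lemma 4.2, this gives (a).

For (b), take $n_1=\lceil e^{C_1\tau/\lambda}\rceil$, with $C_1$ so large that $H$ is visited within $n_1$ rounds with probability at least $1-\tau$. By the Markov property it suffices to consider round $2n_1$, starting from an arbitrary state. By (4.2), the probability that $U$ exceeds $\delta$ between the first visit and that round is at most $4n_1e^{-\delta/(2\lambda)}\le\tau$. Since $(1-c\tau)^{n_1}e^{1/\lambda}\le1$, the probability that it does not do so, but ends above $4\tau$, is at most $2e^{-\tau/\lambda}\le\tau$. Now apply (4.1). □

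### 5.1. Games of common interest

The first application requires no genericity.

**PROPOSITION 5.2.** *Suppose that $r^i(\tilde a)>r^i(a)$ for every player $i$ and every profile $a$ with $a^i\ne\tilde a^i$. Then the learners select $\{\tilde a\}$.*

*Proof.* Clearly $\tilde a$ is lottery-proof. Let $3\eta$ be the smallest of the differences in the hypothesis. For a deviation $(i,b)$, consider the excess $\max\{0,Q^i(b)-r^i(\tilde a)+3\eta\}$. It never increases, and it is multiplied by at most $1-\lambda/\pi^i(b)$ when $b$ is played. Its expectation after $n$ rounds is thus at most $(1-\lambda)^n$.

After $C/\lambda$ rounds, with probability at least $1/2$, every excess is at most $\eta$. The state then lies in $D(\tilde a)$, and Lemma 5.1 applies. □

Thus individual Q-learners almost surely find the global optimum of any $N$-player partnership game that has a unique optimal profile. They also coordinate efficiently in the stag hunt of (2.1), however large the penalty for hunting the stag alone is made.

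### 5.2. Cooperative games

A finite cooperative game with strict preferences can be put in normal form as follows. There is a finite set of projects, and each project $P$ requires a team $S_P$ of at least two players. Several projects may have the same team. Each player chooses either a project whose team contains her or the outside option 0.

A project succeeds if its whole team chooses it. A player who chooses $P$ receives $u^i(P)$ if it succeeds and $f^i(P)$ if it fails, while the outside option pays $u^i(0)$. We assume that $f^i(P)<u^i(0)<u^i(P)$, and that for each player all these numbers are distinct. We call this a *project game*.

An *arrangement* is a profile in which no chosen project fails. Every arrangement is a strict Nash equilibrium, including the one in which everybody stays out. A project $P$ is an *objection* to an arrangement $a$ if $u^i(P)>r^i(a)$ for all $i\in S_P$. The objection *leads to* the arrangement in which $S_P$ adopts $P$ and the players whose projects then fail take the outside option. The *core* is the set of arrangements with no objection.

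We first show how play can be brought to rest from an arbitrary state. The idea that the values of abandoned actions form a decreasing sequence comes from Sarin and Vahid (1999).

**LEMMA 5.3.** *In a project game, let $3\eta$ be the smallest difference between two distinct rewards of the same player. Then the union of the sets $D(a)$ over all arrangements $a$ is accessible from the set of all states.*

*Proof.* Call an action *calibrated* if its value is within $\eta$ of a reward that it can earn. That reward is unique, and we call it the *label* of the action. Labels of different actions of a player differ by at least $3\eta$. Start with any current profile $a$, and repeatedly apply the first applicable rule:

1. If an unsurprised player has an uncalibrated action, make it her current action.
2. If an unsurprised player's current action does not have her highest label, switch her to the action that does.
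3. If some player is surprised, play $a$ once.
4. Stop.

Whenever rule 3 is used, each unsurprised player is confident, so the runs produced are admissible. Each has length at most $C/\lambda$.

A player leaves an action only when it is calibrated. Rule 1 therefore applies to player $i$ at most $|A^i|$ times, and never after rule 2 has applied to her. Each use of rule 2 lowers the sum of the labels of her noncurrent actions by at least $3\eta$. The number of runs is thus bounded by a constant, and by Lemma 3.2 their total cost is at most $C\tau/\lambda$.

When the procedure stops, $a^i$ has label $r^i(a)$ and every other action of player $i$ has label at most $r^i(a)-3\eta$. The state is therefore in $D(a)$. The outside option has label $u^i(0)$, so no chosen project fails, and $a$ is an arrangement. □

**THEOREM 5.4.** *In a project game, the possible limits of the algorithm of Table 1 are exactly the elements of the core. If from every arrangement some finite sequence of objections leads to the core, then the learners select the core.*

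*Proof.* A profile that is not an arrangement is blocked by a single player taking the outside option. An arrangement outside the core is blocked by the team of an objection.

Now let $\tilde a$ be in the core, and let $\mu$ be a lottery using a deviation $(i,b)$. If $b=0$, or if $b$ is a project that never succeeds under $\mu$, then $g_\mu(i,b)<0$. Otherwise $b$ is a project that nobody chooses at $\tilde a$, and $\mu$ uses $(j,b)$ for all $j\in S_b$. Since $b$ is not an objection, some $j\in S_b$ has $u^j(b)<r^j(\tilde a)$, and then $g_\mu(j,b)<0$. Thus $\tilde a$ is lottery-proof. The game has no ties, so Theorem 4.4 gives the first claim.

For the second, take $\eta$ as in Lemma 5.3. By Lemmas 5.1 and 5.3, it suffices to show that $D(a')$ is accessible from $D(a)$ whenever an objection $P$ leads from $a$ to $a'$.

Begin with a full run of $a$. Then, for each $i$ and each $b\ne a^i$ in turn, play $(b,a^{-i})$ until player $i$ is not surprised. Since $r^i(b,a^{-i})\le r^i(a)-3\eta$, the state stays in $D(a)$.

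As long as each $Q^j(a^j)$ is within $\eta$ of $r^j(a)$, the players other than $i$ are confident and $\pi^i(b)\le e^{-\eta/\tau}$. Each round then moves $Q^i(b)$ monotonically by at least $\lambda\eta e^{\eta/\tau}$, so the run lasts at most $e^{-\eta/\tau}/(\lambda\eta)$ rounds. In that time each $Q^j(a^j)$ moves by at most $2\lambda$ per round, and so by $o(1)$ in all. The condition on the $Q^j(a^j)$ therefore holds throughout, and these runs are admissible.

Every value $Q^i(b)$ is now within $\eta$ of $r^i(b,a^{-i})$. In particular, all of player $i$'s values are at most $r^i(a)+\eta$, and each of her projects other than $a^i$ has value at most $u^i(0)-2\eta$.

Next let the members of $S_P$ play $P$. Each other player whose project now fails continues with it while she is surprised, and then switches to 0. The remaining players keep their actions. From the time that a player $i$ is assigned $a'^i$, she receives $r^i(a')$ and her other values are at most $r^i(a')-2\eta$. She is therefore surprised or confident. After at most $N$ admissible runs, each of length at most $C/\lambda$, the state lies in $D(a')$. Lemma 3.2 bounds the total cost. □

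Matching problems are project games, with one project for each mutually acceptable pair, and their core consists of the stable matchings. Roth and Vande Vate (1990) proved that, in a marriage problem, a stable matching can be reached from any matching by successively satisfying blocking pairs. Diamantoudi, Miyagawa, and Xue (2004) proved the same for any roommate problem with strict preferences that has a stable matching. This gives the following.

**COROLLARY 5.5.** *With strict preferences, the learners select the stable matchings in every marriage problem, and in every roommate problem that has one.*

## 6. Player-dependent learning rates and Stackelberg equilibria

With equal learning rates, Theorem 4.4 gives positive probability to both pure equilibria of the battle of the sexes. We now make player 1 cautious and player 2 responsive. Both follow Table 1 with the same temperatures, except that player 2 uses rates $\lambda_k'$. In addition to (3.3) we require

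$$\lambda_k/\lambda_k'=O(\tau_k^2),\qquad\tau_k\log(1/\lambda_k')\to\infty,\qquad k\lambda_k\log(1/\tau_k)\to0.\tag{6.1}$$

The schedule (3.4), with $\lambda_k'=\lambda_k/\tau_k^2$, satisfies these conditions. For constant parameters we correspondingly assume that $\lambda/\lambda'\le C\tau^2$ and $\lambda'\le e^{-2/\tau}$. Then (3.5) holds for player 2 with $h'=\lambda'/\tau$ in place of $h$. Lemmas 3.1 and 3.2 remain valid, the latter because its proof treats each player separately and $h'\ge h$.

**ASSUMPTION 6.1.** *The profile $\tilde a$ is a strict Nash equilibrium of a 2-player game, and*

(i) *$r^1(\tilde a)>r^1(a)$ whenever $a^1\ne\tilde a^1$;*

(ii) *$r^2(a^1,\tilde a^2)\ge\rho$ for all $a^1$, where $\rho=\max_{b\ne\tilde a^2}r^2(\tilde a^1,b)$.*

By (i), $\tilde a$ is the Stackelberg outcome when player 1 can commit to an action. Condition (ii) says that yielding never pays player 2 less than she could get by resisting that commitment. It is similar in spirit to the condition of conflicting interests in the theory of reputation (Schmidt (1993)). The assumption holds for player 1's preferred equilibrium in the battle of the sexes of (2.1), and in the game of chicken.

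Choose $\eta>0$ such that $3\eta$ is at most $r^2(\tilde a)-\rho$ and at most each difference in (i). We first show that the responsive player is very unlikely to resist for as long as the cautious player's memory lasts.

**LEMMA 6.2.** *Fix $\varepsilon\in(0,1)$. Let the parameters be constant, let $M=\lceil1/\lambda\rceil$, and suppose that $Q_0^2(\tilde a^2)\ge\rho$. Let $T$ be the first time at which player 1 is not confident in $\tilde a^1$. Then*

$$\mathbb P\big(\#\{0\le n<\min(M,T):a_n\ne\tilde a\}>3\varepsilon M\big)\le\exp\Big(-\frac{c}{\lambda\log(1/\tau)}\Big).$$

*Proof.* For player 2's actions, put $y(b)=e^{(Q^2(b)-\rho)/\tau}$ and $Z=\sum_by(b)$, and let

$$X=y(\tilde a^2),\qquad X^*=e^{(r^2(\tilde a)-\rho)/\tau},\qquad Y=\sum_{b\ne\tilde a^2}\max\{y(b),1\}.$$

By Assumption 6.1(ii), $X\ge1$ at all times, and hence $Z\le X+Y\le|A^2|Z$. Put $L=2\log(1/\tau)$ and $\varphi(Y)=1+\log(1+\log Y)$, so that $1\le\varphi(Y)\le L$. Define

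$$\Psi=\frac{Y\varphi(Y)}{X+Y}+L\log\big(\max\{X,X^*\}+Y\big).$$

Then $0\le\Psi\le CL/\tau$, and both partial derivatives of $\Psi$ are at most $3L/(X+Y)$ in absolute value. Moreover,

$$\frac{\partial\Psi}{\partial Y}\ge\frac1{(1+\log Y)(X+Y)},\qquad\frac{\partial\Psi}{\partial X}\le-\frac Y{(X+Y)^2}\ \text{ if }X<X^*,\qquad\frac{\partial\Psi}{\partial X}\ge0\ \text{ if }X>X^*.\tag{6.2}$$

By (3.5), $|\Delta\Psi|\le4Lh'$ in every round. If player 1 plays $\tilde a^1$, then $Y$ cannot increase and $X$ can only move toward $X^*$ without passing it, so $\Delta\Psi\le0$.

Suppose that $\pi^2(\tilde a^2)\le1-\varepsilon$. We claim that player 2 has an action, of probability at least $c$, which gives $\Delta\Psi\le-c\lambda'$ when played against $\tilde a^1$. Let $b$ be her highest-valued action other than $\tilde a^2$, so that $\pi^2(b)\ge\varepsilon/|A^2|$. There are two cases.

- If $\log y(b)\ge1$, then playing $b$ earns at most $\rho$, and (3.5) gives $\Delta Y\le-\frac12\lambda'Z\log y(b)$. Since $1+\log Y\le C\log y(b)$, the claim follows from the first bound in (6.2).
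- If $\log y(b)<1$, then $Z\le C$. Hence $\pi^2(\tilde a^2)\ge c$ and $Q^2(\tilde a^2)\le\rho+C\tau$. Playing $\tilde a^2$ gives $\Delta X\ge ch'\ge c\lambda'$, and the claim follows from the second bound in (6.2).

Let $\sigma=\eta/(8L)$, and let $J$ be the indicator that the profile played differs from $\tilde a$. By the claim, there is a number $\theta=c\sigma$ such that

$$\mathbb E[e^{\sigma\Delta\Psi/\lambda'}\mid a^1=\tilde a^1]\le1-\theta\quad\text{whenever }\pi^2(\tilde a^2)\le1-\varepsilon.$$

In the other states, given $a^1=\tilde a^1$, we have $J=1$ with probability at most $\varepsilon$. In all states, therefore,

$$\mathbb E[e^{\theta J+\sigma\Delta\Psi/\lambda'}\mid a^1=\tilde a^1]\le1+\varepsilon(e^\theta-1).$$

Before time $T$, player 1 deviates with probability at most $Ce^{-\eta/\tau}$, and we always have $\sigma\Delta\Psi/\lambda'\le\eta/(2\tau)$. Her deviations add at most $Ce^{-\eta/(2\tau)}=o(\theta)$ to the expectation. Hence $\mathbb E\,e^{\theta J+\sigma\Delta\Psi/\lambda'}\le e^{2\varepsilon\theta}$, and

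$$\exp\Big(\theta\sum_{t<n}(J_t-2\varepsilon)+\sigma\Psi_n/\lambda'\Big),$$

stopped at $T$, is a supermartingale. Since $\sigma\Psi_0/\lambda'\le C/(\tau\lambda')\le C\tau/\lambda$, the probability in the lemma is at most $\exp(C\tau/\lambda-\varepsilon\theta M)$. This gives the stated bound, because $\theta$ is a constant multiple of $1/\log(1/\tau)$. □

**THEOREM 6.3.** *Under (6.1) and Assumption 6.1, for any initial values, almost surely $\pi_n^1\to\tilde a^1$ and $Q_n^1(\tilde a^1)\to r^1(\tilde a)$, and the proportion of rounds in which $\tilde a$ is played tends to 1.*

*Proof.* Put $d=|Q^1(\tilde a^1)-r^1(\tilde a)|$ and $\varepsilon=\eta/101$. Let $H$ be the set of states such that

$$Q^1(b)\le r^1(\tilde a)-2\eta\ \text{ for }b\ne\tilde a^1,\qquad Q^2(\tilde a^2)\ge\rho,\qquad d\le\varepsilon.$$

By Assumption 6.1, the first two conditions are permanent once they hold.

We show that $H$ is accessible from the set of all states. As in Proposition 5.2, the first condition holds after $C/\lambda$ rounds with probability at least $1/2$. Then, for each $b\ne\tilde a^2$, prescribe $(\tilde a^1,b)$ until player 2 is not surprised. This takes at most $C/\lambda'$ rounds, each costing at most $C/\tau$, so the total cost is at most $C\tau/\lambda$. The state is now in $D(\tilde a)$, and a full run of $\tilde a$ takes it to $H$. By Lemmas 3.1 and 3.2, the probability of visiting $H$ in the first half of epoch $k$ tends to 1.

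Starting from the first such visit, let $T$ be the first time at which player 1 is not confident in $\tilde a^1$. Cut the rest of epoch $k$, and each later epoch, into blocks of length $M=\lceil1/\lambda\rceil$, where $\lambda$ is the current rate. The last block of an epoch may be shorter. Call a block bad if it has more than $3\varepsilon M$ rounds before $T$ with $a_n\ne\tilde a$. By Lemma 6.2 and (6.1), a block in a late epoch $l$ is bad with probability at most $4^{-l}$. Thus, with probability at least $1-2^{1-k}$, no block is bad.

Before $T$ we have $\pi^1(\tilde a^1)\ge1/2$, and so

$$d_{n+1}\le(1-\lambda)d_n+3\lambda\,\mathbb I_{\{a_n\ne\tilde a\}}.$$

Suppose that an epoch has no bad block, and that its first block begins with $d=d_0$. Then $t$ rounds later, up to time $T$,

$$d\le(1-\lambda)^td_0+9\varepsilon\lambda M\Big(1+\sum_{j\ge0}e^{-j}\Big)\le(1-\lambda)^td_0+50\varepsilon.\tag{6.3}$$

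If no block is bad, each epoch completed by time $T$ therefore ends with $d\le51\varepsilon$, and $d\le101\varepsilon=\eta$ at all times up to and including $T$. But player 1 is confident whenever $d\le\eta$, so $T=\infty$. Letting $k\to\infty$ shows that almost surely she is confident in $\tilde a^1$ from some time onward. Hence $\pi_n^1\to\tilde a^1$.

Finally, define bad blocks using any smaller $\varepsilon>0$. By Lemma 6.2 and the Borel–Cantelli lemma, almost surely only finitely many blocks are bad. The upper limit of the proportion of rounds with $a_n\ne\tilde a$ is then at most $3\varepsilon$, and (6.3) gives $\limsup d_n\le101\varepsilon$. Letting $\varepsilon\to0$ along a sequence completes the proof. □

In the battle of the sexes of (2.1), the cautious player's average reward therefore tends to 10, even if play begins at her opponent's preferred equilibrium. She needs no knowledge of the rewards, or of the existence of an opponent.

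## 7. Conclusion

We have determined the possible limits of individual Q-learning with slowly decreasing rates in every generic normal form game: they are the pure equilibria that no lottery over coalitions can block. The mean dynamics do not reveal this, since a full-information algorithm with the same mean dynamics can converge to any strict equilibrium.

Convergence is almost sure in games of common interest, and in project games whose core can always be reached by objections. In these games the same outcomes are selected at a fixed small temperature. With player-dependent learning rates, the cautious player obtains her Stackelberg outcome under Assumption 6.1.

These results describe the very long run, and our bounds on waiting times are exponential in $\tau/\lambda$. The proofs also use Boltzmann action selection and rewards that are observed without noise. It remains open how the selection changes under noisy rewards, and exactly which games with a lottery-proof profile give convergence with probability 1.

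## REFERENCES

R. J. Aumann (1959), *Acceptable points in general cooperative n-person games*, in Contributions to the Theory of Games, Vol. 4, Princeton University Press, Princeton, NJ, pp. 287–324.

M. Benaïm (1999), *Dynamics of stochastic approximation algorithms*, in Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer-Verlag, Berlin, pp. 1–68.

C. T. Bergstrom and M. Lachmann (2003), *The Red King effect: When the slowest runner wins the coevolutionary race*, Proc. Natl. Acad. Sci. USA, 100, pp. 593–598.

T. Börgers and R. Sarin (2000), *Naive reinforcement learning with endogenous aspirations*, Internat. Econom. Rev., 41, pp. 921–950.

G. C. Chasparis (2017), *Stochastic stability of perturbed learning automata in positive-utility games*, arXiv:1709.05859.

G. C. Chasparis, A. Arapostathis, and J. S. Shamma (2013), *Aspiration learning in coordination games*, SIAM J. Control Optim., 51, pp. 465–490.

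P. Coucheney, B. Gaujal, and P. Mertikopoulos (2015), *Penalty-regulated dynamics and robust learning procedures in games*, Math. Oper. Res., 40, pp. 611–633.

E. Diamantoudi, E. Miyagawa, and L. Xue (2004), *Random paths to stability in the roommate problem*, Games Econom. Behav., 48, pp. 18–28.

T. Fiez, B. Chasnov, and L. J. Ratliff (2019), *Convergence of learning dynamics in Stackelberg games*, arXiv:1906.01217.

M. I. Freidlin and A. D. Wentzell (1998), *Random Perturbations of Dynamical Systems*, 2nd ed., Springer-Verlag, New York.

D. Fudenberg and D. K. Levine (1998), *The Theory of Learning in Games*, MIT Press, Cambridge, MA.

B. Hajek (1988), *Cooling schedules for optimal annealing*, Math. Oper. Res., 13, pp. 311–329.

M. Kandori, G. J. Mailath, and R. Rob (1993), *Learning, mutation, and long run equilibria in games*, Econometrica, 61, pp. 29–56.

R. Karandikar, D. Mookherjee, D. Ray, and F. Vega-Redondo (1998), *Evolving aspirations and cooperation*, J. Econom. Theory, 80, pp. 292–331.

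D. S. Leslie and E. J. Collins (2005), *Individual Q-learning in normal form games*, SIAM J. Control Optim., 44, pp. 495–514.

J. R. Marden, H. P. Young, and L. Y. Pao (2014), *Achieving Pareto optimality through distributed learning*, SIAM J. Control Optim., 52, pp. 2753–2770.

G. Martucci, J. M. Meylahn, G. Arslan, and S. Yüksel (2026), *Soft decentralized expected SARSA: Equilibrium selection via gradual adaptation*, arXiv:2611.33228.

R. B. Myerson (1991), *Game Theory: Analysis of Conflict*, Harvard University Press, Cambridge, MA.

H. H. Nax and B. S. R. Pradelski (2015), *Evolutionary dynamics and equitable core selection in assignment games*, Internat. J. Game Theory, 44, pp. 903–932.

J. Newton (2012), *Coalitional stochastic stability*, Games Econom. Behav., 75, pp. 842–854.

B. S. R. Pradelski and H. P. Young (2012), *Learning efficient Nash equilibria in distributed systems*, Games Econom. Behav., 75, pp. 882–897.

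A. J. Robson and F. Vega-Redondo (1996), *Efficient equilibrium selection in evolutionary games with random matching*, J. Econom. Theory, 70, pp. 65–92.

A. E. Roth and J. H. Vande Vate (1990), *Random paths to stability in two-sided matching*, Econometrica, 58, pp. 1475–1480.

R. Sarin and F. Vahid (1999), *Payoff assessments without probabilities: A simple dynamic model of choice*, Games Econom. Behav., 28, pp. 294–309.

M. O. Sayin, K. Zhang, D. S. Leslie, T. Başar, and A. Ozdaglar (2021), *Decentralized Q-learning in zero-sum Markov games*, arXiv:2106.02748.

K. M. Schmidt (1993), *Reputation and equilibrium characterization in repeated games with conflicting interests*, Econometrica, 61, pp. 325–351.

N. Williams (2022), *Learning and equilibrium transitions: Stochastic stability in discounted stochastic fictitious play*, J. Econom. Dynam. Control, 145.

H. P. Young (1993), *The evolution of conventions*, Econometrica, 61, pp. 57–84.

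R. Zhang, G. Zardini, A. Ozdaglar, J. Shamma, and N. Li (2024), *Equilibrium selection for multi-agent reinforcement learning: A unified framework*, arXiv:2406.08844.
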